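# The Dimension of Orthogonal Rank-1 Systems and a Lower Bound for the Maximal Orthogonal Rank of Every Tensor Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kong and Meng bounded the best rank-1 approximation ratio of a tensor space from below by means of its maximal orthogonal rank. In this paper we show how much this method can give. Let $2\le n_1\le\cdots\le n_m$, $m\ge2$, and $M=n_1\cdots n_{m-1}$. We prove that almost every real or complex $n_1\times\cdots\times n_m$ tensor has orthogonal rank at least $M-\frac{n_{m-1}}{2n_m}(M-1)>\frac M2$. Since $M$ is an upper bound, this determines the maximal orthogonal rank of every such space within a factor of 2, uniformly in the order. Hence the method never improves Qi's bound $1/\sqrt M$ by a factor as large as $\sqrt2$. The main step is an exact formula for the dimension of the set of $r$-tuples of pairwise orthogonal rank-1 tensors, which extends a result of Lebl, Shakeel and Wallach on product bases of qubits to all sizes and all $r$. For $2\times\cdots\times2$ tensors of every order $m\ge3$, we construct an open set on which the orthogonal rank is exactly $2^{m-2}+1$, so the constant $\frac12$ in the statement on almost every tensor is optimal.

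**Key words:** *orthogonal rank, best rank-1 approximation ratio, orthogonal product basis, orthogonal representation of a graph*

**Mathematics Subject Classification:** *15A69; 14P10; 05C62*

## 1 Introduction

The best rank-1 approximation ratio $\mathrm{App}(\mathbb V)$ of a tensor space $\mathbb V$ is the smallest quotient of the spectral norm and the Frobenius norm on $\mathbb V$. It was introduced by Qi [12], who showed that it controls the greedy rank-1 update algorithm. For tensors of size $n_1\le\cdots\le n_m$, he proved $\mathrm{App}(\mathbb V)\ge1/\sqrt M$, where $M=n_1\cdots n_{m-1}$. Kong and Meng [7] refined this to

$$\mathrm{App}(\mathbb V)\ \ge\ \frac1{\sqrt{R(\mathbb V)}}\ \ge\ \frac1{\sqrt M},\tag{1.1}$$

where $R(\mathbb V)$ is the maximal orthogonal rank of $\mathbb V$. In this way they found the ratio of the real $2\times n\times n$ spaces and improved Qi's bound for the complex $2\times2\times2$ space. Agrachev et al. [1] later settled the real $3\times3\times3$ space by the same method. It is natural to ask how much (1.1) can gain in larger spaces, and whether the gains accumulate as the order grows.

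Answering this requires lower bounds for $R(\mathbb V)$, whose estimation is described by Li et al. [10, Section 2.1] as an open problem in general. Two lower bounds are available for arbitrary sizes. One counts parameters and ignores orthogonality. The other combines (1.1) with the estimates for random tensors of Kozhasov and Tonelli-Cueto [8]. For equal sizes, both fall short of $M$ by a factor of order at least $m$. Some previous results are collected in Table 1.1.

A better parameter count is difficult because two rank-1 tensors may be orthogonal in any mode, and the $\binom r2$ conditions on $r$ such tensors can be highly dependent. The closest earlier result is due to Lebl, Shakeel and Wallach [9]. They proved that the largest families of orthogonal product bases of $(\mathbb C^2)^{\otimes m}$ have $2^m-1$ complex parameters; Zhao and Chen [15] gave another proof. Both proofs use the fact that a line in $\mathbb C^2$ has only one orthogonal line, and the extension to larger sizes is raised as a question in [9]. Ribot [13] computed dimensions under a stronger condition, in which each mode has a single orthogonal basis and any two terms are orthogonal in two modes.

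In this paper, we compute the exact dimension of the set of $r$-tuples of pairwise orthogonal rank-1 tensors, for all sizes, all $r$, and both fields (Theorem 3.4). From it we deduce $R(\mathbb V)>M/2$, so that the gain in (1.1) is always less than $\sqrt2$. We also show that the underlying bound for almost every tensor is attained in every order $m\ge3$. These results are listed in Table 1.2.

**Table 1.1** Previous bounds for the maximal orthogonal rank ($m\ge3$)

| tensor spaces | lower bounds | upper bounds |
|---|---|---|
| $\mathbb V_{\mathbb K}(m;n_1,\dots,n_m)$ | $Mn_m/(1+\sum_k(n_k-1))$; $M/(100\,m\ln m)$ [8] | $M$ [7] |
| $\mathbb V_{\mathbb R}(3;2,n,n)$ | $2n$ (even $n$), $2n-1$ (odd $n$) [7] | the same [7] |
| $\mathbb V_{\mathbb R}(m;n,\dots,n)$, $n=2,4,8$ | $n^{m-1}$ [10] | the same |
| $\mathbb V_{\mathbb C}(m;2,\dots,2)$ | $2^m/(m+1)$ | $3\cdot2^{m-3}$ (from [7]) |

**Table 1.2** Bounds for the maximal orthogonal rank obtained in this paper

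| tensor spaces | lower bounds | upper bounds |
|---|---|---|
| $\mathbb V_{\mathbb K}(m;n_1,\dots,n_m)$ | $M-\frac{n_{m-1}}{2n_m}(M-1)$ | $M$ [7] |
| $\mathbb V_{\mathbb C}(m;2,\dots,2)$ | $2^{m-2}+1$ | $23\cdot2^{m-6}$ (for $m\ge6$) |

Throughout, $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $\mathbb V=\mathbb V_{\mathbb K}(m;n_1,\dots,n_m)=\bigotimes_{k=1}^m\mathbb K^{n_k}$, where $m\ge2$ and $2\le n_1\le\cdots\le n_m$. We put

$$N_0=1,\qquad N_k=n_1\cdots n_k,\qquad M=N_{m-1},\qquad N=N_m.$$

As in [7], tensors are underlined, and matrices and vectors are bold.

Section 2 contains the definitions and the facts on dimension that we use. In Section 3, we prove the dimension formula and the general lower bound. Section 4 treats $2\times\cdots\times2$ tensors, and Section 5 concludes the paper.

## 2 Preliminaries

We equip $\mathbb V$ with the Frobenius inner product, which is Hermitian when $\mathbb K=\mathbb C$. Two rank-1 tensors are orthogonal if and only if their factors are orthogonal in at least one mode.

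**Definition 2.1** ([6, 7])**.** The orthogonal rank $\operatorname{rank}_\perp(\underline A)$ is the least number of pairwise orthogonal rank-1 tensors in $\mathbb V$ whose sum is $\underline A$. Its maximum over $\mathbb V$ is denoted by $R(\mathbb V)$.

For a subspace $U\subseteq\mathbb K^n$, let $\mathbb P(U)$ be the set of lines in $U$. We identify a line with its orthogonal projector, so that $\mathbb P(U)$ is a real algebraic set. Lines spanned by rank-1 tensors correspond bijectively to points of $\prod_k\mathbb P(\mathbb K^{n_k})$.

**Definition 2.2.** For $1\le r\le N$, an orthogonal rank-1 system of length $r$ is an ordered $r$-tuple of pairwise orthogonal lines in $\mathbb V$, each spanned by a rank-1 tensor. The set of all such systems is denoted by $\mathcal O_r$.

All sets below are real semialgebraic. To treat both fields together, we write $\dim X$ for the real dimension of $X$ when $\mathbb K=\mathbb R$, and for **half** of the real dimension when $\mathbb K=\mathbb C$. Thus $\dim\mathbb V=N$ and $\dim\mathbb P(U)=\dim U-1$ in both cases. We need the following standard facts [3, Section 2.8 and Theorem 9.3.2].

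**Lemma 2.3.** *For nonempty semialgebraic sets and continuous semialgebraic maps, the following hold.*

(a) *The dimension of a finite union is the maximum of the dimensions, and that of a product is their sum. A map does not increase dimension, and an injective map preserves it.*

(b) $\dim(\overline X\setminus X)<\dim X$.

(c) *If all fibers of a surjection $X\to Y$ have dimension $d$, then $\dim X=\dim Y+d$.*

We say that a property holds for *almost every* tensor if it holds outside a semialgebraic set of dimension less than $N$. It then holds on a dense open set whose complement has measure zero.

Finally, let $G$ be a simple graph on a finite vertex set $I$. Put

$$X_n(G)=\{(x_i)_{i\in I}\in\mathbb P(\mathbb K^n)^I:\ x_i\perp x_j\text{ for every edge }ij\text{ of }G\},\qquad d_n(G)=\dim X_n(G).$$

These are the orthogonal representations of the complement of $G$ in the sense of [11]. We write $G-e$ and $G-i$ for the deletion of an edge $e$ and of a vertex $i$. If $I$ is empty, then $d_n(G)=0$.

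## 3 Estimating the Maximal Orthogonal Rank of a General Tensor Space

We compute $\dim\mathcal O_r$ in the first subsection and apply the result to the orthogonal rank in the second.

### 3.1 The dimension of the set of orthogonal rank-1 systems

For $1\le j\le N$, let $k\ge1$ be the least index with $j\le N_k$, and define

$$f(j)=n_k-\left\lceil\frac j{N_{k-1}}\right\rceil+\sum_{l>k}(n_l-1).\tag{3.1}$$

We will show that the $j$-th member of a system contributes exactly $f(j)$ to the dimension.

The first lemma concerns a single mode. It says that if no single orthogonality condition costs a full dimension, then the subspaces in which adjacent lines can move are themselves orthogonal.

**Lemma 3.1.** *Suppose that $X_n(G)\ne\emptyset$ and that*

$$d_n(G-e)<d_n(G)+1\quad\text{for every edge }e\text{ of }G.\tag{3.2}$$

*Then there are nonzero subspaces $U_i\subseteq\mathbb K^n$, $i\in I$, such that*

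(i) *$d_n(G)\le d_n(G-i)+\dim U_i-1$ for every vertex $i$;*

(ii) *$U_i\perp U_j$ for every edge $ij$.*

*Proof.* Write $X=X_n(G)$ and $d=d_n(G)$. Partition $X$ into finitely many semialgebraic classes according to the rank function

$$S\mapsto\dim\sum_{j\in S}x_j,\qquad S\subseteq I.$$

Choose a class $Z$ of dimension $d$, and let $Z^\circ=Z\setminus\overline{X\setminus Z}$. The set $Z^\circ$ is open in $X$. By Lemma 2.3(b) applied to $X\setminus Z$, the set $Z\setminus Z^\circ$ is empty or has dimension less than $d$. Hence $\dim Z^\circ=d$.

Let $\Gamma(i)$ be the set of neighbors of $i$. For $x\in X$ and $j\in\Gamma(i)$, put

$$U_i(x)=\Big(\sum_{l\in\Gamma(i)}x_l\Big)^\perp,\qquad W_{ij}(x)=\sum_{l\in\Gamma(i)\setminus\{j\}}x_l.$$

The space $U_i(x)$ contains $x_i$, and its dimension $u_i$ is constant on $Z$. The space $W_{ij}(x)$ depends on neither $x_i$ nor $x_j$.

Let $Y_i\subseteq X_n(G-i)$ be the image of $Z^\circ$ under the map which forgets $x_i$. The fiber of this map through $x$ in $X$ is $\mathbb P(U_i(x))$. Since $Z^\circ$ is open in $X$, each fiber of $Z^\circ\to Y_i$ is a nonempty open subset of such a projective space. Lemma 2.3(c) gives

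$$d=\dim Y_i+u_i-1\le d_n(G-i)+u_i-1.\tag{3.3}$$

Next, we claim that

$$x_j\subseteq W_{ij}(x)\quad\text{for all }x\in Z\text{ and all }j\in\Gamma(i).\tag{3.4}$$

This inclusion is determined by the rank function. So if it fails at one point of $Z$, then $\dim W_{ij}(x)^\perp=u_i+1$ on all of $Z$. Each $y\in Y_i$ can then be extended to a point of $X_n(G-ij)$ by an arbitrary line in $W_{ij}(y)^\perp$. Therefore

$$d_n(G-ij)\ge\dim Y_i+u_i=d+1,$$

contrary to (3.2). This proves (3.4).

Now fix $x\in Z^\circ$ and set $U_i=U_i(x)$ for all $i$. Then (i) follows from (3.3). For (ii), let $ij$ be an edge, and replace $x_j$ by any sufficiently close line $x_j'\subseteq U_j$. The new point lies in $X$, hence in $Z^\circ$, and $W_{ij}$ is unchanged. By (3.4), $x_j'\subseteq W_{ij}(x)$. These lines $x_j'$ span $U_j$, so $U_j\subseteq W_{ij}(x)\subseteq U_i^\perp$. □

The next lemma combines two known ideas: the volume argument for Hansel's lemma on coverings of complete graphs [5], and the random ordering proof of the Caro–Wei bound (see [2]).

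**Lemma 3.2.** *Let $H$ be a graph on $\{1,\dots,r\}$ with degrees $D_i$. Let $B_1,\dots,B_r$ be subspaces of $\mathbb V$ such that $B_i\perp B_j$ whenever $i\ne j$ and $ij$ is not an edge of $H$. Then*

$$\sum_{i=1}^r\frac{\dim B_i}{1+D_i}\le N.$$

*Proof.* Order the vertices uniformly at random, and select those which precede all their neighbors. No two selected vertices are adjacent, so the dimensions of their subspaces sum to at most $N$. Vertex $i$ is selected with probability $1/(1+D_i)$. Taking expectations gives the inequality. □

We also need an elementary estimate.

**Lemma 3.3.** *Let $1\le r\le N$, $D\ge0$ and $1\le u_l\le n_l$ $(1\le l\le m)$ be integers. Then*

$$\frac{u_1\cdots u_m}{1+D}\le\frac Nr\quad\Longrightarrow\quad\sum_{l=1}^m(u_l-1)-D\le f(r).$$

*Proof.* Since $f(1)=\sum_l(n_l-1)$, we may assume $r\ge2$. Let $N_{k-1}<r\le N_k$ and $t=\lceil r/N_{k-1}\rceil-1$. Then $1\le t<n_k$ and $r>tN_{k-1}$.

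Suppose that the conclusion fails. Decreasing some $u_l$ preserves the hypothesis, so we may assume

$$\sum_l(u_l-1)=f(r)+1+D=n_k-t+D+\sum_{l>k}(n_l-1).\tag{3.5}$$

We may also assume that $u_1\cdots u_m$ is minimal subject to (3.5) and $1\le u_l\le n_l$. Since $n_1\le\cdots\le n_m$, sorting preserves these constraints, so we take $u_1\le\cdots\le u_m$.

If $l<l'$, $u_l>1$ and $u_{l'}<n_{l'}$, then replacing $(u_l,u_{l'})$ by $(u_l-1,u_{l'}+1)$ decreases the product. Hence $u$ has the form $(1,\dots,1,a,n_{h+1},\dots,n_m)$ for some $h$. There are two cases.

(I) If $D\le t-1$, then (3.5) gives $u_k=n_k-t+1+D$ and $u_l=n_l$ for $l>k$. Moreover,

$$\frac{u_k}{1+D}=1+\frac{n_k-t}{1+D}\ge\frac{n_k}t.$$

(II) If $D\ge t$, then $u_l=n_l$ for $l\ge k$, and $\sum_{l<k}(u_l-1)=D-t+1$. Hence

$$\prod_{l<k}u_l\ge D-t+2\ge\frac{1+D}t,$$

where the last inequality is equivalent to $(t-1)(D-t+1)\ge0$.

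In both cases,

$$\frac{u_1\cdots u_m}{1+D}\ge\frac{n_k\cdots n_m}t=\frac N{tN_{k-1}}>\frac Nr,$$

which is a contradiction. □

We can now prove the dimension formula.

**Theorem 3.4.** *For $\mathbb K=\mathbb R$ or $\mathbb C$ and every $1\le r\le N$,*

$$\dim\mathcal O_r=\sum_{j=1}^rf(j).$$

*Proof.* (I) *The upper bound.* We consider a larger problem, in which any pair may be excused from being orthogonal at a price of one dimension.

A *pattern* of length $r$ is a tuple $(H,G_1,\dots,G_m)$ of graphs on the same $r$ vertices, whose union is the complete graph, and with $X_{n_k}(G_k)\ne\emptyset$ for all $k$. Its *value* is

$$\sum_{k=1}^md_{n_k}(G_k)-|E(H)|.$$

Let $\Phi(r)$ be the largest value of a pattern of length $r$, with $\Phi(0)=0$. The set $\mathcal O_r$ is the union of the products $\prod_kX_{n_k}(G_k)$ over the patterns in which $H$ has no edges. Hence $\dim\mathcal O_r\le\Phi(r)$, and it suffices to prove

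$$\Phi(r)\le\Phi(r-1)+f(r).\tag{3.6}$$

Among the patterns of value $\Phi(r)$, choose one that minimizes $\sum_k|E(G_k)|$. Then every $G_k$ satisfies (3.2) with $n=n_k$. Otherwise we could move an edge from $G_k$ to $H$ without decreasing the value, contrary to minimality.

Let $U_{ik}\subseteq\mathbb K^{n_k}$ be the subspaces given by Lemma 3.1 for $G_k$. Put $u_{ik}=\dim U_{ik}$ and

$$B_i=U_{i1}\otimes\cdots\otimes U_{im}.$$

If $i\ne j$ and $ij$ is not an edge of $H$, then it is an edge of some $G_k$, and so $B_i\perp B_j$. By Lemma 3.2, there is a vertex $i$, of degree $D_i$ in $H$, with

$$\frac{u_{i1}\cdots u_{im}}{1+D_i}\le\frac Nr.$$

Deleting this vertex from all the graphs leaves a pattern of length $r-1$. By Lemma 3.1(i) and Lemma 3.3, its value is at least

$$\Phi(r)-\sum_k(u_{ik}-1)+D_i\ge\Phi(r)-f(r).$$

This proves (3.6).

(II) *The lower bound.* We choose bases adaptively, mode by mode, as in [9]. Let $N_{k-1}\le r\le N_k$, and write $[n]=\{1,\dots,n\}$.

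For each $l<k$ and each $\alpha\in[n_1]\times\cdots\times[n_{l-1}]$, choose pairwise orthogonal lines $y_{\alpha,1},\dots,y_{\alpha,n_l}$ in $\mathbb K^{n_l}$. Each such choice ranges over a set of dimension $\binom{n_l}2$. Every $\beta\in[n_1]\times\cdots\times[n_{k-1}]$ then determines lines

$$y_{\beta_1},\quad y_{\beta_1,\beta_2},\quad\dots,\quad y_{\beta_1,\dots,\beta_{k-1}}$$

in the first $k-1$ modes. Two different $\beta$ give orthogonal lines in the first mode where they differ.

Assign the indices $j=1,\dots,r$ cyclically to the $N_{k-1}$ values of $\beta$. Give the $j$-th member the following factors:

- in the first $k-1$ modes, the lines of its $\beta$;
- in mode $k$, any line orthogonal to those of the $\lceil j/N_{k-1}\rceil-1$ earlier members with the same $\beta$;
- in the remaining modes, arbitrary lines.

The result lies in $\mathcal O_r$. Since every $\beta$ is used, different choices give different systems. By Lemma 2.3, the family so obtained has dimension

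$$\tau_k(r)=\sum_{l<k}N_{l-1}\binom{n_l}2+\sum_{j=1}^r\left(n_k-\left\lceil\frac j{N_{k-1}}\right\rceil\right)+r\sum_{l>k}(n_l-1).\tag{3.7}$$

We have $\tau_1(1)=f(1)$, and $\tau_k(r)-\tau_k(r-1)=f(r)$ for $N_{k-1}<r\le N_k$. For $r=N_k$, the middle sum in (3.7) equals $N_{k-1}\binom{n_k}2$, so $\tau_k(N_k)=\tau_{k+1}(N_k)$ when $k<m$. By induction, $\tau_k(r)=\sum_{j\le r}f(j)$. □

Taking $r=N$ in (3.7) gives the following consequence.

**Corollary 3.5.** *The set of orthogonal bases of $\mathbb V$ consisting of rank-1 tensors, each taken up to a scalar, has dimension*

$$\dim\mathcal O_N=\sum_{k=1}^mn_1\cdots n_{k-1}\binom{n_k}2.$$

For $n_1=\cdots=n_m=2$, this is the value $2^m-1$ found in [9].

### 3.2 The bounds for the maximal orthogonal rank

**Theorem 3.6.** *Almost every $\underline A\in\mathbb V_{\mathbb K}(m;n_1,\dots,n_m)$ satisfies*

$$\operatorname{rank}_\perp(\underline A)\ \ge\ M-\frac{n_{m-1}}{2n_m}(M-1)\ \ge\ \frac{M+1}2.\tag{3.8}$$

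*In particular, $M/2<R(\mathbb V)\le M$.*

*Proof.* Put

$$\Theta=\sum_{l<m}N_{l-1}\binom{n_l}2=\frac12\sum_{l<m}n_l(N_l-N_{l-1})\le\frac{n_{m-1}}2(M-1).$$

By Theorem 3.4 and (3.7), $\dim\mathcal O_M=\Theta+M(n_m-1)$. By (3.1), $f(j)\ge n_m-1$ for all $j\le M$. Hence

$$\dim\mathcal O_r=\dim\mathcal O_M-\sum_{j=r+1}^Mf(j)\le\Theta+r(n_m-1),\qquad1\le r\le M.$$

A tensor of orthogonal rank $r$ is obtained by choosing a system in $\mathcal O_r$, choosing one tensor on each of its $r$ lines, and adding them. By Lemma 2.3, the set of such tensors has dimension at most

$$r+\dim\mathcal O_r\le\Theta+rn_m.$$

This is less than $N=Mn_m$ whenever $r<M-\Theta/n_m$. Thus almost every tensor has orthogonal rank at least $M-\Theta/n_m$, and (3.8) follows. The upper bound $R(\mathbb V)\le M$ comes from the decomposition into fibers [7]. □

We obtain the following limit on the method of [7].

**Corollary 3.7.** *For every $\mathbb V=\mathbb V_{\mathbb K}(m;n_1,\dots,n_m)$, the lower bound for $\mathrm{App}(\mathbb V)$ supplied by the maximal orthogonal rank satisfies*

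$$\frac1{\sqrt M}\ \le\ \frac1{\sqrt{R(\mathbb V)}}\ <\ \Big(1-\frac{n_{m-1}}{2n_m}\Big)^{-1/2}\frac1{\sqrt M}\ \le\ \frac{\sqrt2}{\sqrt M}.$$

*Moreover, $R(\mathbb V)/M\to1$ as $n_m/n_{m-1}\to\infty$, uniformly in the order and the other sizes.*

**Remark 3.8.** Corollary 3.7 restricts the method (1.1). It is not an upper bound for $\mathrm{App}(\mathbb V)$ itself, since the first inequality in (1.1) can be strict. For example, $\mathrm{App}(\mathbb V_{\mathbb C}(3;2,2,2))=2/3>1/\sqrt3$ (see [10]).

## 4 Estimating the Orthogonal Rank in a $2\times\cdots\times2$ Tensor Space

For $n_1=\cdots=n_m=2$, Theorem 3.6 says that almost every tensor has orthogonal rank at least $2^{m-2}+1$. In this section we show that this value is attained on an open set. We then bound the maximal orthogonal rank over the complex field.

**Theorem 4.1.** *Let $m\ge3$ and $\mathbb K=\mathbb R$ or $\mathbb C$. The least orthogonal rank that occurs on a nonempty open subset of $\mathbb V_{\mathbb K}(m;2,\dots,2)$ is $2^{m-2}+1$.*

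*Proof.* By Theorem 3.6, it suffices to find a nonempty open set on which the orthogonal rank is at most $2^q+1$, where $q=m-2$.

Let $\mathbf e_0,\mathbf e_1$ be the standard basis of $\mathbb K^2$. For a word $s\in\{0,1\}^q$, let $|s|$ be its number of ones, let $s|k$ be the prefix $s_1\cdots s_{k-1}$, and let $s^{(k)}$ be $s$ with its $k$-th letter changed. Write a tensor as

$$\underline B=\sum_s\mathbf e_{s_1}\otimes\cdots\otimes\mathbf e_{s_q}\otimes\mathbf B_s,\qquad\mathbf B_s\in\mathbb K^{2\times2}.$$

For $z\in\mathbb K$, the vectors $\mathbf w_0(z)=\mathbf e_0+z\mathbf e_1$ and $\mathbf w_1(z)=\mathbf e_1-\bar z\mathbf e_0$ are orthogonal. Attach a parameter $t_v\in\mathbb K$ to each of the $2^q-1$ binary words $v$ of length less than $q$. For every $t=(t_v)$, the tensors

$$\underline P_s(t)=\bigotimes_{k=1}^q\mathbf w_{s_k}(t_{s|k}),\qquad s\in\{0,1\}^q,$$

form an orthogonal basis of $(\mathbb K^2)^{\otimes q}$. Therefore

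$$\underline B=\sum_s\frac{\underline P_s(t)\otimes\mathbf C_s(\underline B,t)}{\|\underline P_s(t)\|_F^2},\qquad\text{where }\ \mathbf C_s(\underline B,t)=\sum_{s'}\overline{\underline P_s(t)_{s'}}\;\mathbf B_{s'}.\tag{4.1}$$

Expanding at $t=0$ gives

$$\mathbf C_s(\underline B,t)=\mathbf B_s+\sum_{k:\,s_k=0}\bar t_{s|k}\mathbf B_{s^{(k)}}-\sum_{k:\,s_k=1}t_{s|k}\mathbf B_{s^{(k)}}+O(\|t\|^2).\tag{4.2}$$

Put $\varepsilon=1/m$, and let $\underline A$ be the tensor with

$$\mathbf A_s=\varepsilon^{|s|}\begin{bmatrix}1&0\\0&0\end{bmatrix}\ \text{ for even }|s|,\qquad\mathbf A_s=\varepsilon^{|s|}\begin{bmatrix}0&0\\0&1\end{bmatrix}\ \text{ for odd }|s|.$$

Changing one letter changes the parity of $|s|$. So (4.2) yields

$$-\varepsilon^{1-2|s|}\det\mathbf C_s(\underline A,t)=\lambda_s(t)-\varepsilon^2\sum_{k:\,s_k=0}\bar t_{s|k}+O(\|t\|^2),\tag{4.3}$$

where $\lambda_s(t)=\sum_{k:\,s_k=1}t_{s|k}$.

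Consider the following $2^q-1$ equations in the $2^q-1$ unknowns $t_v$:

$$\det\mathbf C_s(\underline B,t)=0,\qquad s\ne0\cdots0.\tag{4.4}$$

They hold at $(\underline A,0)$. We claim that their real derivative with respect to $t$ is invertible there.

Let $t$ lie in its kernel, and put $\mu=\max_v|t_v|$. By (4.3), $|\lambda_s(t)|\le q\varepsilon^2\mu$ for all $s\ne0\cdots0$. The same holds for $s=0\cdots0$, because then $\lambda_s=0$. For every word $v$ of length less than $q$, we have

$$t_v=\lambda_{v10\cdots0}(t)-\lambda_{v00\cdots0}(t).$$

Hence $\mu\le2q\varepsilon^2\mu$. Since $2q\varepsilon^2<1$, we get $t=0$, which proves the claim.

By the real implicit function theorem, (4.4) has a solution $t$ for every $\underline B$ near $\underline A$. For this $t$, all matrices $\mathbf C_s$ in (4.1) but one have rank at most 1, and the remaining one has rank at most 2. Inserting their singular value decompositions into (4.1) gives at most $2^q+1$ pairwise orthogonal rank-1 terms. □

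**Remark 4.2.** The space $\mathbb V_{\mathbb R}(m;2,\dots,2)$ contains tensors of orthogonal rank $2^{m-1}$ [10], and they form an open set because the orthogonal rank is lower semicontinuous [14]. Thus both ends of the range $M/2<\operatorname{rank}_\perp\le M$ occur on open subsets of this space.

Over the complex field, the upper end is not reached for $m\ge3$.

**Theorem 4.3.** *Let $R_m=R(\mathbb V_{\mathbb C}(m;2,\dots,2))$. Then $2^{m-2}+1\le R_m\le3\cdot2^{m-3}$ for $m\ge3$, and $R_m\le23\cdot2^{m-6}$ for $m\ge6$.*

*Proof.* The lower bound follows from Theorem 3.6. Splitting a tensor into two slices shows that $R_{m+1}\le2R_m$, and $R_3=3$ by [7, Lemma 4.1]. It remains to prove $R_6\le23$.

Let $\underline B$ have order 6. Its contraction with nonzero vectors in the first four modes is a $2\times2$ matrix. The vanishing of this matrix imposes four linear equations on the Segre variety $\mathbb P(\mathbb C^2)^4$. This is a complex projective variety of dimension 4, so a solution exists.

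After unitary changes of basis in these four modes, we may therefore assume $b_{0000ij}=0$ for all $i,j$. Split $\underline B$ into eight $2\times2\times2$ blocks according to its first three indices. The block $000$ has a zero slice, so its orthogonal rank is at most 2. Each other block has orthogonal rank at most 3. Hence $\operatorname{rank}_\perp(\underline B)\le2+7\cdot3=23$. □

**Remark 4.4.** Almost every tensor in $\mathbb V_{\mathbb C}(m;2,\dots,2)$ has ordinary rank $\lceil2^m/(m+1)\rceil$ [4]. By Theorem 3.6, requiring orthogonality multiplies the number of terms by at least $(\frac14-o(1))m$ for almost every such tensor, as $m\to\infty$.

## 5 Conclusions

We have computed the dimension of the set of orthogonal rank-1 systems of every length, in every real or complex tensor space. As a consequence, the maximal orthogonal rank always exceeds half of $n_1\cdots n_{m-1}$, and the method of Kong and Meng improves Qi's bound by a factor less than $\sqrt2$.

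The constant $\frac12$ is optimal for the statement on almost every tensor. We have not shown that it is optimal for the maximal orthogonal rank. By Theorems 3.6 and 4.3, the infimum of $R(\mathbb V)/M$ over all real and complex spaces lies between $\frac12$ and $\frac{23}{32}$, and its exact value is left open.
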